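\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf A Short Proof of No-Regret Replanning under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits the regret guarantee of UCB-Replanning, the receding horizon planner of Sun et al.\ for environments modeled by a Gaussian process. Existing routes to this guarantee pass through the log-determinant of a kernel matrix, which is then estimated by spectral methods or low-rank approximation. We give a short, self-contained proof that tracks the likelihood that every measurement on the route reads zero. Bayes' rule shows that each uncertain round lowers this likelihood, and the Cauchy--Schwarz inequality shows that it cannot fall far. The proof covers the linear and squared exponential kernels, with explicit constants. An example with two trajectories settles how the regret in the original statement must be normalized.
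\end{abstract}

\section{INTRODUCTION}
A robot that moves through an unknown field, such as an aircraft in the wind, can measure the field only where it goes. Each choice of path therefore determines both its present reward and what it will know later. Sun et al.\ \cite{sun} studied this tradeoff for a robot that repeatedly selects from a finite library of trajectories, with a Gaussian process (GP) prior on the field. Their planner, \emph{UCB-Replanning}, follows the trajectory whose reward has the largest upper confidence bound. Their main theorem says that, for the linear and squared exponential kernels, it does nearly as well on average as a planner that knows the field and chooses from the same states.

A standard argument bounds the regret of a round by the posterior uncertainty along the chosen trajectory. The real work is to show that this uncertainty cannot stay large for many rounds. In \cite{sun} that work is delegated to the information gain estimates of Srinivas et al.\ \cite{srinivas}.

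This paper does that work directly. Posterior variances depend on where the robot measured and not on what it saw, so we may pretend that every reading was zero. The likelihood of these readings is the expectation of a product of factors in $(0,1]$. Keeping one new factor and discarding the others shows that an uncertain waypoint lowers the likelihood. Bounding the squared field by a weighted sum of independent squared normals shows that the likelihood stays large on every route. Both steps end in the same scalar Gaussian integral. The proof uses no entropy, determinant, eigenvalue or truncation of the kernel.

Finally, the symbol for regret denotes an average in the definition of \cite{sun} and a total in its proof. We prove the theorem for the regret as defined, together with the stronger square-root rate at which that proof arrives. A case study shows that the printed rates would be false for the total regret, and that they require a mild growth condition on the confidence parameters.

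\section{RELATED WORK}
Three lines of work bear on our proof: 1.\ optimistic bandit algorithms, 2.\ estimates of the information gain and 3.\ marginal likelihoods of GP models.

\noindent\textbf{Optimistic bandit algorithms}: Bounding regret by confidence widths is the classical analysis of UCB \cite{auer}, carried out for GPs in \cite{srinivas} and for Lipschitz trajectory rewards in \cite{sun}. Our Lemma~\ref{lem:round} and the final summation in Theorem~\ref{thm:main} follow these papers. The widths are usually summed by a chain rule for the log-determinant \cite{srinivas,abbasi}, which assumes an update after each measurement. Several measurements per update call for a further argument, as in batch and combinatorial GP bandits \cite{desautels,sandberg}. UCB-Replanning also has a delay: the endpoint of a trajectory affects the current reward but is measured in the next round. Lemma~\ref{lem:drop} handles the summation, the batch and the delay with one inequality.

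\noindent\textbf{Information gain}: For the squared exponential kernel, the estimate of \cite{srinivas} uses discretization, submodularity and the eigenvalue bounds of \cite{seeger}. Vakili et al.\ \cite{vakili} give a shorter argument by truncating the Mercer expansion, under the assumption of uniformly bounded eigenfunctions. That assumption can be avoided by bounding the effective dimension of the kernel matrix through a truncated Taylor series \cite{altschuler} and comparing it with the log-determinant \cite{jezequel}. Janz et al.\ \cite{janz} give a general and sharp form of the effective dimension approach; see also Iwazaki \cite{iwazaki} for the improved rate.

This is the most economical earlier route that we know. It needs a low-rank approximation with an error estimate, a matrix inequality, a choice of cutoff and a comparison through eigenvalues. Lemma~\ref{lem:floor} replaces these with the Cauchy--Schwarz inequality and a geometric series. The Taylor features it uses are well known \cite{cotter}, and a diagonal majorant in a similar spirit precedes the truncation in \cite[Prop.~13]{janz}.

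\noindent\textbf{Marginal likelihoods}: The log-determinant is familiar as a term in the log marginal likelihood of a GP \cite{seeger}. Van der Vaart and van Zanten \cite{vaart} control learning rates through the prior probability of small functions, and Laplace transforms of sums of squared normals are a classical tool for such probabilities \cite{lishao}. We borrow this point of view. The negative logarithm of our likelihood is in fact the information gain, as the appendix explains. Neither this quantity nor its growth rate is new. Our contribution is to keep it in the form of an expectation, where both of the required estimates become short.

\section{PRELIMINARIES}
We use the model of \cite{sun}. States lie in a set $\mathbb{X}\subset\mathbb{R}^d$, and the unknown field $g$ is drawn from $\mathrm{GP}(0,\kappa)$. The kernel is either \emph{linear}, $\kappa(\x,\x')=\x^T\x'$, or \emph{squared exponential}, $\kappa(\x,\x')=\exp(-c\|\x-\x'\|^2)$ with $c>0$. We assume $\kappa(\x,\x)\le 1$ and $\|\x\|\le\rho$ on $\mathbb{X}$. The first assumption is made in the appendix of \cite{sun}. The second enters there through \cite[Thm.~5]{srinivas}, which requires a compact domain.

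A measurement at $\x$ returns $g(\x)$ plus independent $\mathcal{N}(0,\sigma^2)$ noise, where $\sigma>0$. Given readings $\mathbf{y}\in\mathbb{R}^N$ at points $\mathbf{p}_1,\dots,\mathbf{p}_N$, the posterior is the prior weighted by the likelihood $\prod_i e^{-(y_i-g(\mathbf{p}_i))^2/(2\sigma^2)}$ and normalized. Under it, $g(\x)$ is normal with mean and variance
\begin{align}
&\mathbf{k}^T(\mathbf{K}+\sigma^2\mathbf{I})^{-1}\mathbf{y}, \nonumber\\
&\kappa(\x,\x)-\mathbf{k}^T(\mathbf{K}+\sigma^2\mathbf{I})^{-1}\mathbf{k}, \label{eq:posterior}
\end{align}
where $\mathbf{k}_i=\kappa(\mathbf{p}_i,\x)$ and $\mathbf{K}_{ij}=\kappa(\mathbf{p}_i,\mathbf{p}_j)$. We need only two features of these formulas. The mean vanishes when $\mathbf{y}=0$, and the variance is a number in $[0,1]$ that does not depend on $\mathbf{y}$.

In round $t$ the robot is at $\x_t$ and has $K$ trajectories to choose from. Trajectory $k$ has waypoints $\x_{t,0}^k,\dots,\x_{t,L}^k\in\mathbb{X}$, with $\x_{t,0}^k=\x_t$. Its reward in a field $h$ is
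\begin{align}
F_{t,k}(h)=f_{t,k}\big(h(\x_{t,0}^k),\dots,h(\x_{t,L}^k)\big),\nonumber
\end{align}
where $f_{t,k}$ is known and $l$-Lipschitz in the $\ell_1$ norm. If the robot chooses trajectory $I_t$, the next round starts at $\x_{t+1}=\x_{t,L}^{I_t}$.

We will use one identity. For countably many independent standard normals $\theta_i$ and numbers $a_i\ge0$,
\begin{align}
\label{eq:gauss}
\E\exp\Big(-\frac12\sum_i a_i\theta_i^2\Big)=\prod_i(1+a_i)^{-1/2}.
\end{align}
For one variable this is the Gaussian integral. The general case follows by independence and bounded convergence.

\section{ALGORITHM}
Alg.~\ref{alg:ucb} restates the planner of \cite{sun}. Here $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation after $t$ rounds. Throughout, we fix $\delta\in(0,1)$ and positive numbers $\pi_t$ with $\sum_{t\ge1}1/\pi_t=1$, and set
\begin{align}
\beta_t=2\log\big(K(L+1)\pi_t/\delta\big).\nonumber
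\end{align}
The planner does not use the horizon, so we let it run indefinitely.

\begin{algorithm}[tb]
\caption{UCB-Replanning \cite{sun}}
\label{alg:ucb}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
  \FOR{$k=1$ to $K$}
    \STATE $w_{t,k}:=l\beta_t^{1/2}\sum_{j=0}^{L}\sigma_{t-1}(\x_{t,j}^k)$.
    \STATE $b_{t,k}:=F_{t,k}(\mu_{t-1})+w_{t,k}$.
  \ENDFOR
  \STATE Follow a trajectory $I_t\in\arg\max_k b_{t,k}$.
  \STATE Measure at $\x_{t,0}^{I_t},\dots,\x_{t,L-1}^{I_t}$ and compute $\mu_t,\sigma_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
As in \cite[Eqn.~2]{sun}, the regret is the average
\begin{align}
\mathbf{R}_T=\frac1T\sum_{t=1}^T r_t,\qquad r_t=\max_k F_{t,k}(g)-F_{t,I_t}(g).\nonumber
\end{align}
Theorem 3 of \cite{sun} states that, with probability at least $1-\delta$,
\begin{align}
\label{eq:printed}
\frac{\mathbf{R}_T}{T}=O\Big(\frac{d\log(LT)}{T}\Big),\quad
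\frac{\mathbf{R}_T}{T}=O\Big(\frac{(\log(LT))^{d+1}}{T}\Big)
\end{align}
for the linear and the squared exponential kernel, respectively. In the present notation its proof arrives at $\mathbf{R}_T=O(lL\sqrt{\beta_T\gamma_T/T})$, where $\gamma_T$ is at most of the order of the corresponding numerator in (\ref{eq:printed}). It is this last estimate that gives $\mathbf{R}_T\to0$, so we prove it as well.

Among the $L+1$ waypoints of the trajectory followed in round $t$, let $\z_t$ maximize $\sigma_{t-1}$, and put $s_t=\sigma_{t-1}(\z_t)$. The first lemma is the usual consequence of optimism.

\begin{lemma}
\label{lem:round}
With probability at least $1-\delta$, every round satisfies $r_t\le 2l(L+1)\beta_t^{1/2}s_t$.
\end{lemma}

Its short proof, which is that of \cite{srinivas,sun}, is given in the appendix.

To control the $s_t$, define for any finite list $S$ of points of $\mathbb{X}$, repetitions allowed,
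\begin{align}
\label{eq:Z}
Z(S)=\E\prod_{\x\in S}e^{-h(\x)^2/(2\sigma^2)},\qquad h\sim\mathrm{GP}(0,\kappa).
\end{align}
The product is the likelihood of reading zero at every point of $S$. The expectation is over the auxiliary field $h$ alone, with $S$ held fixed. Thus the next two lemmas hold for every route, however it was chosen.

Let $S_t$ list the $Lt$ points measured in the first $t$ rounds, and write $Z_t=Z(S_t)$. Then $1=Z_0\ge Z_1\ge\dots>0$. The next lemma shows that uncertainty forces this sequence down.

\begin{lemma}
\label{lem:drop}
For every $T\ge1$,
\begin{align}
\sum_{t=1}^T\log(1+s_t^2/\sigma^2)\le-4\log Z_{T+1}.\nonumber
\end{align}
\end{lemma}
\begin{proof}
Consider the posterior of $h$ given zero readings on $S_{t-1}$. Under it $h(\z_t)\sim\mathcal{N}(0,s_t^2)$, by (\ref{eq:posterior}). By Bayes' rule, $Z_{t+1}/Z_{t-1}$ is the expectation under this posterior of the product of the factors that rounds $t$ and $t+1$ add to (\ref{eq:Z}). All these factors are at most $1$. One of them is $e^{-h(\z_t)^2/(2\sigma^2)}$, because $\z_t$ is measured in round $t$ or, if it is the endpoint, in round $t+1$. Keeping only that factor and using (\ref{eq:gauss}), we get
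\begin{align}
Z_{t+1}/Z_{t-1}\le(1+s_t^2/\sigma^2)^{-1/2}.\nonumber
\end{align}
The product of the left sides over $t=1,\dots,T$ is $Z_TZ_{T+1}/(Z_0Z_1)\ge Z_{T+1}^2$. Taking logarithms gives the claim.
\end{proof}

The last lemma shows that $Z$ cannot be very small. Put
\begin{align}
\Gamma_N=\begin{cases}
d\log(1+N/\sigma^2)&\text{(linear)},\\
(2q)^{d+1}&\text{(squared exponential)},
\end{cases}\nonumber
\end{align}
where $q=\log_2(2+Ne^{2c\rho^2}/\sigma^2)\ge1$.

\begin{lemma}
\label{lem:floor}
Every list $S$ of $N$ points of $\mathbb{X}$ satisfies $-2\log Z(S)\le\Gamma_N$.
\end{lemma}
\begin{proof}
Below, the $\theta$'s are independent standard normals. For the linear kernel take $h(\x)=\sum_{i=1}^d\theta_ix_i$. Since $\|\x\|^2=\kappa(\x,\x)\le1$, Cauchy--Schwarz gives $h(\x)^2\le\sum_i\theta_i^2$. Hence $Z(S)\ge(1+N/\sigma^2)^{-d/2}$ by (\ref{eq:gauss}).

For the squared exponential kernel, let $\alpha$ range over $\{0,1,2,\dots\}^d$, write $|\alpha|=\sum_i\alpha_i$, and put
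\begin{align}
\phi_\alpha(\x)=e^{-c\|\x\|^2}\prod_{i=1}^d\frac{(\sqrt{2c}\,x_i)^{\alpha_i}}{\sqrt{\alpha_i!}}.\nonumber
\end{align}
The exponential series gives
\begin{align}
\sum_\alpha\phi_\alpha(\x)\phi_\alpha(\x')&=\kappa(\x,\x'),\nonumber\\
\sum_\alpha2^{|\alpha|}\phi_\alpha(\x)^2&=e^{2c\|\x\|^2}.\nonumber
\end{align}
By the first identity we may take $h=\sum_\alpha\theta_\alpha\phi_\alpha$. By the second and Cauchy--Schwarz,
\begin{align}
\label{eq:majorant}
h(\x)^2\le e^{2c\rho^2}\sum_\alpha2^{-|\alpha|}\theta_\alpha^2\qquad\text{for all }\x\in\mathbb{X}.
\end{align}
(The right side has finite mean, so the same estimate shows that the series for $h$ converges absolutely almost surely.) Insert (\ref{eq:majorant}) into (\ref{eq:Z}). Since $Ne^{2c\rho^2}/\sigma^2\le2^q$, identity (\ref{eq:gauss}) yields
\begin{align}
-2\log Z(S)&\le\sum_\alpha\log\big(1+2^{q-|\alpha|}\big)\le2q\sum_\alpha2^{-|\alpha|/q}\nonumber\\
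&=2q\,(1-2^{-1/q})^{-d}\le(2q)^{d+1}.\nonumber
\end{align}
The second inequality uses $1+u\le(1+u^{1/q})^q\le\exp(qu^{1/q})$ for $u\ge0$. The last uses $2^{-p}\le1-p/2$ for $p\in[0,1]$, which holds by convexity.
\end{proof}

The main theorem now follows by summation. Write $\bar\beta_T=\frac1T\sum_{t=1}^T\beta_t$, which is at most $\beta_T$ when $\pi_t$ is nondecreasing.

\begin{theorem}
\label{thm:main}
For either kernel, with probability at least $1-\delta$, Alg.~\ref{alg:ucb} satisfies for all $T\ge1$
\begin{align}
\label{eq:main}
\mathbf{R}_T\le2l(L+1)\sqrt{\frac{2\,\bar\beta_T\,\Gamma_{L(T+1)}}{T\log(1+\sigma^{-2})}}.
\end{align}
In particular, as $T\to\infty$ with the other parameters fixed, (\ref{eq:printed}) holds whenever $\log\pi_t=O(t)$. If $\pi_t$ grows polynomially, as does the choice $\pi_t=\pi^2t^2/6$ of \cite{sun}, then
\begin{align}
\mathbf{R}_T=O\big(\sqrt{d}\,\log(LT)/\sqrt{T}\big)\to0\nonumber
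\end{align}
for the linear kernel, and
\begin{align}
\mathbf{R}_T=O\big((\log(LT))^{d/2+1}/\sqrt{T}\big)\to0\nonumber
\end{align}
for the squared exponential kernel.
\end{theorem}
\begin{proof}
Since $s_t^2\le1$, concavity of the logarithm and Lemmas~\ref{lem:drop} and~\ref{lem:floor} give
\begin{align}
\log(1+\sigma^{-2})\sum_{t=1}^Ts_t^2\le\sum_{t=1}^T\log\Big(1+\frac{s_t^2}{\sigma^2}\Big)\le2\Gamma_{L(T+1)}.\nonumber
\end{align}
On the event of Lemma~\ref{lem:round}, Cauchy--Schwarz gives
\begin{align}
T\mathbf{R}_T\le2l(L+1)\Big(T\bar\beta_T\sum_{t=1}^Ts_t^2\Big)^{1/2},\nonumber
\end{align}
and (\ref{eq:main}) follows. By definition, $\Gamma_{L(T+1)}$ is $O(d\log(LT))$ for the linear kernel and $O((\log(LT))^{d+1})$ for the squared exponential kernel. The two growth conditions give $\bar\beta_T=O(T)$ and $\bar\beta_T=O(\log T)$, respectively. Substituting these in (\ref{eq:main}) proves the remaining claims.
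\end{proof}

Up to an absolute constant, (\ref{eq:main}) has the same prefactor in $l$, $L$ and $\sigma$ as the estimate reached in \cite{sun}. The form of the kernel enters only in Lemma~\ref{lem:floor}, through a pointwise bound on $h(\x)^2$.

\section{CASE STUDY: A LIBRARY OF TWO TRAJECTORIES}
This section is not needed for the proof. It shows that two stronger readings of (\ref{eq:printed}) are false for both kernels.

Take $\mathbb{X}=[0,1]$, $\sigma=l=c=1$, $K=2$ and $L=3$. The robot starts at $0$, and the two trajectories have waypoints $(0,0,0,0)$ and $(0,0,1,0)$. As functions of $v=(v_0,\dots,v_3)$, their rewards are
\begin{align}
f_{t,1}(v)=v_0,\qquad f_{t,2}(v)=v_0-\tfrac14\sqrt{\beta_t/t}.\nonumber
\end{align}
The second trajectory is always worse, while
\begin{align}
b_{t,2}-b_{t,1}=\beta_t^{1/2}\Big(\sigma_{t-1}(1)-\sigma_{t-1}(0)-\frac1{4\sqrt t}\Big).\nonumber
\end{align}

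Before round $t$ there are at least $2(t-1)$ readings at $0$ and at most $t-1$ at $1$. For fixed measurement points, further conditioning can only lower a Gaussian variance. Discarding the readings at $1$ therefore gives $\sigma_{t-1}(0)^2\le1/(2t-1)$. In the other direction, revealing $g(0)$ exactly leaves $g(1)$ with variance $1$ for the linear kernel and $1-e^{-2}$ for the squared exponential kernel. The reciprocal of this variance is at most $2$, and each reading at $1$ adds $1$ to the reciprocal. So $\sigma_{t-1}(1)^2\ge1/(t+1)$.

Since $1-2^{-1/2}>1/4$, we have $b_{t,2}>b_{t,1}$ for all $t$ beyond an absolute constant. From then on, whatever the readings,
\begin{align}
r_t=\tfrac14\sqrt{\beta_t/t}.\nonumber
\end{align}
As $\beta_t\ge1$, the total regret is $\Omega(\sqrt T)$. Hence (\ref{eq:printed}) fails if $\mathbf{R}_T$ is read as the total. If instead $\mathbf{R}_T$ is the average and $\pi_t$ is proportional to $e^{t^3}$, then $r_t$ has order $t$ and $\mathbf{R}_T/T$ does not tend to zero. Hence (\ref{eq:printed}) needs some growth condition on $\pi_t$, which \cite{sun} leaves implicit. The bound (\ref{eq:main}) needs none.

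\section{CONCLUSION}
We have proved the regret guarantee of UCB-Replanning from the GP posterior formula and elementary inequalities. The argument follows a single number, the likelihood of reading zero along the whole route. Bayes' rule bounds it from above in terms of the robot's uncertainty, and Cauchy--Schwarz bounds it from below uniformly over routes. Comparing the two bounds gives the no-regret property for both kernels.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Condition on the history before round $t$. This fixes the $K(L+1)$ candidate waypoints. Each past measurement point was determined by earlier readings, so the likelihood is the same as for fixed points, and $g(\x)\sim\mathcal{N}(\mu_{t-1}(\x),\sigma_{t-1}(\x)^2)$. A standard normal $\theta$ with density $\varphi$ satisfies, for $u\ge0$,
\begin{align}
\Pr(|\theta|>u)=2\int_0^\infty\varphi(u+v)\,dv\le e^{-u^2/2},\nonumber
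\end{align}
because $\varphi(u+v)\le e^{-u^2/2}\varphi(v)$. So at each candidate waypoint the inequality
\begin{align}
|g(\x)-\mu_{t-1}(\x)|\le\beta_t^{1/2}\sigma_{t-1}(\x)\nonumber
\end{align}
fails with probability at most $e^{-\beta_t/2}=\delta/(K(L+1)\pi_t)$. By a union bound, with probability at least $1-\delta$ it holds at all candidate waypoints in all rounds. The Lipschitz condition then gives $|F_{t,k}(g)-F_{t,k}(\mu_{t-1})|\le w_{t,k}$ for all $t$ and $k$, whence
\begin{align}
\max_kF_{t,k}(g)\le\max_kb_{t,k}=b_{t,I_t}\le F_{t,I_t}(g)+2w_{t,I_t}.\nonumber
\end{align}
Finally, $w_{t,I_t}\le l(L+1)\beta_t^{1/2}s_t$.
\end{proof}

\subsection{Relation to the Information Gain}
The following remarks are not used above. For a list $S$ of $N$ points, $(2\pi\sigma^2)^{-N/2}Z(S)$ is the density at zero of the vector of readings, whose law is $\mathcal{N}(0,\mathbf{K}+\sigma^2\mathbf{I})$. Therefore
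\begin{align}
-\log Z(S)=\tfrac12\log\det(\mathbf{I}+\sigma^{-2}\mathbf{K}),\nonumber
\end{align}
which is the information gain of $S$. Lemmas~\ref{lem:round} and~\ref{lem:drop} thus give (\ref{eq:main}) for any kernel with $\kappa(\x,\x)\le1$, with $\Gamma_N$ replaced by twice the supremum of the information gain over lists of $N$ points.

The weight $2^{|\alpha|}$ in Lemma~\ref{lem:floor} may be replaced by $\lambda^{|\alpha|}$ for any $\lambda>1$. With $q=\log_2(2+Ne^{2c(\lambda-1)\rho^2}/\sigma^2)$, the same proof gives
\begin{align}
-2\log Z(S)\le2q(1-\lambda^{-1/q})^{-d}\le2q\Big(1+\frac{q}{\log\lambda}\Big)^d,\nonumber
\end{align}
where we used $(1-e^{-u})^{-1}\le1+1/u$ for $u>0$. For $N\ge3$, the choice $\lambda=\log N$ keeps $q=O(\log N)$ and yields $O((\log N)^{d+1}/(\log\log N)^d)$. This recovers the rate of \cite{iwazaki,janz}, which \cite{janz} shows to be optimal on a cube.

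\begin{thebibliography}{99}

\bibitem{sun}
W.~Sun, N.~Sood, D.~Dey, G.~Ranade, S.~Prakash, and A.~Kapoor, ``No-regret replanning under uncertainty,'' arXiv:1609.05162, 2016.

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{ICML}, 2010.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, 2002.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NIPS}, 2011.

\bibitem{desautels}
T.~Desautels, A.~Krause, and J.~Burdick, ``Parallelizing exploration-exploitation tradeoffs with Gaussian process bandit optimization,'' in \emph{ICML}, 2012.

\bibitem{sandberg}
J.~Sandberg, N.~{\AA}kerblom, and M.~Haghir Chehreghani, ``Bayesian analysis of combinatorial Gaussian process bandits,'' arXiv:2312.12676, 2023.

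\bibitem{seeger}
M.~Seeger, S.~Kakade, and D.~Foster, ``Information consistency of nonparametric Gaussian process methods,'' \emph{IEEE Transactions on Information Theory}, vol.~54, 2008.

\bibitem{vakili}
S.~Vakili, K.~Khezeli, and V.~Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' in \emph{AISTATS}, 2021.

\bibitem{altschuler}
J.~Altschuler, F.~Bach, A.~Rudi, and J.~Niles-Weed, ``Massively scalable Sinkhorn distances via the Nystr\"om method,'' in \emph{NeurIPS}, 2019.

\bibitem{jezequel}
R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi, ``Efficient online learning with kernels for adversarial large scale problems,'' in \emph{NeurIPS}, 2019.

\bibitem{janz}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov, ``Maximum effective dimension and information gain,'' arXiv:2608.24450, 2026.

\bibitem{iwazaki}
S.~Iwazaki, ``Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere,'' arXiv:2602.17940, 2026.

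\bibitem{cotter}
A.~Cotter, J.~Keshet, and N.~Srebro, ``Explicit approximations of the Gaussian kernel,'' arXiv:1109.4603, 2011.

\bibitem{vaart}
A.~van der Vaart and H.~van Zanten, ``Information rates of nonparametric Gaussian process methods,'' \emph{Journal of Machine Learning Research}, vol.~12, pp.~2095--2119, 2011.

\bibitem{lishao}
W.~V. Li and Q.-M. Shao, ``Gaussian processes: Inequalities, small ball probabilities and applications,'' in \emph{Handbook of Statistics}, vol.~19, 2001.

\end{thebibliography}

\end{document}
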